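# Reliable Distance Comparison Operations: Competing with Every Cascade of Randomized Quadratic Tests on Every Workload

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance comparison operation (DCO) decides whether a candidate in $\mathbb R^D$ lies within a given Euclidean distance of a query. `ADSampling` speeds it up with a random rotation, and later methods learn the rotation from data. We study how much learning can gain if every near candidate must still be kept with probability $1-\delta$, where $\delta\le D^{-3}$.

We give a method, `SurvivorSampling`, that learns one rotation from at most $D^2$ sampled DCOs. On every workload, its expected cost on far candidates is $O(\mathrm{OPT}+\log(1/\delta))$. Here $\mathrm{OPT}$ is the cost of the best equally reliable cascade of randomized quadratic tests, with each test charged its rank. The proof gives a Johnson–Lindenstrauss lower bound for each individual input distribution. On Gaussian workloads, the same guarantee holds against all adaptive algorithms that take linear measurements of the difference vector. No learner can compete with that larger class on all workloads.

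## 1 Introduction

Approximate K nearest neighbor (AKNN) algorithms generate candidates and compare the distance of each one with a threshold. Gao and Long [12] isolated this step, named it the *distance comparison operation* (DCO), and showed that it accounts for most of the query time. Most candidates are *negative*: they lie beyond the threshold and only need to be discarded.

Their method, `ADSampling`, rotates the data at random and reads coordinates until a hypothesis test rejects the candidate. It loses a *positive* candidate with probability at most $\delta$. A negative candidate with relative gap $\alpha\le1$ costs $O(\min\{D,\alpha^{-2}\log(D/\delta)\})$ coordinates in expectation.

This bound makes no use of the data, and later methods replace the random rotation by principal component analysis (PCA) [10, 20, 21]. Several of them assume that the queries follow the data distribution. A recent benchmark finds that performance degrades on other queries and that no method wins everywhere [22]. This leaves a basic question. *For a given workload, how cheap can a reliable DCO be, and can that cost be reached?*

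There are two difficulties. **First**, the known lower bounds for random projections [1, 14, 15, 16] use specially chosen inputs. They do not exclude a sparse, correlated or learned sketch that is much better on the workload at hand. **Second**, PCA minimizes the average residual energy, whereas a DCO depends on the residual of each candidate relative to its own gap.

We resolve both for a broad class of tests. The lower bound uses linear combinations of a few workload vectors as positive inputs. A reliable test must accept almost all of these combinations. We show that this forces most of the vectors it rejects to lie near one low-dimensional subspace. That subspace can then be found by sampling, without knowing the test.

Our contributions are as follows. Throughout, $D\ge2$, $0<\delta\le D^{-3}$ and $L=\ln(1/\delta)$.

1. We propose `SurvivorSampling`. Like `ADSampling`, it stores one rotation. For every input chosen independently of that rotation, it fails with probability at most $\delta$. It reads $O(\min\{D,L(1+\alpha^{-2})\})$ coordinates of a negative input in expectation. These bounds do not depend on the training data. (Section 3)

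2. On every workload, its expected cost on negative inputs is $O(L+\mathrm{OPT})$. The optimum is over all reliable cascades of randomized quadratic tests, charged by total rank. We also determine $L+\mathrm{OPT}$ up to a constant factor by a geometric formula. (Section 4)

3. On Gaussian workloads with any mean and covariance, the same bound holds against every reliable algorithm that takes adaptive linear measurements of the difference vector. On general workloads, no learner can achieve this. (Section 5)

The results are theoretical, and the constants in the optimality proofs are large. Section 6 discusses earlier work, and Section 7 gives the limits of the model.

## 2 The Distance Comparison Operation on a Workload

### 2.1 DCOs and Their Cost

A DCO receives an object $o$, a query $q$ and a threshold $r>0$. It decides whether $\|o-q\|\le r$, and in that case it also outputs the distance. We normalize the input as
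$$x=(o-q)/r,\qquad s(x)=\|x\|^2-1 .$$
The input is positive if $s(x)\le0$. Otherwise it is negative, with gap $\alpha=\|x\|-1$.

Every method considered here either rejects $x$ early or falls back on a full scan. Its cost $T(x)$ is the work done before rejection, capped at $D$. If it does not reject early, then $T(x)=D$.

**Definition 2.1.** A method is *$\delta$-reliable* if it rejects each fixed positive input with probability at most $\delta$. A *workload* is a probability distribution $\mu$ on $\mathbb R^D$. The cost of a method $\mathcal A$ on $\mu$ is
$$\mathrm{cost}(\mathcal A,\mu)=\mathbb E\big[T(x)\,\mathbf 1\{s(x)>0\}\big],$$
where $x\sim\mu$ is independent of the randomness of $\mathcal A$.

Reliability is required for all inputs, while cost is measured on the workload. We leave positive inputs out of the cost because all these methods scan them in full.

### 2.2 The Competing Methods

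**Definition 2.2.** A *cascade* is a random finite sequence $M_1,M_2,\dots$ of nonzero symmetric $D\times D$ matrices, with any joint distribution. It rejects $x$ at the first $a$ with $x^\top M_ax>1$, having done work $\mathrm{rank}(M_1)+\dots+\mathrm{rank}(M_a)$. We write $\mathrm{OPT}_\delta(\mu)$ for the infimum of the cost on $\mu$ over $\delta$-reliable cascades.

A cascade may be designed with full knowledge of $\mu$ and unlimited computation. The class covers the following methods.

- Any test $\|\Pi x\|>1$, for any distribution of the sketch matrix $\Pi$.
- Any fixed or random rotation followed by prefix-norm tests at $1,2,4,\dots$ coordinates, including `ADSampling` on this schedule. The total rank is at most twice the number of coordinates read.
- Exact partial scanning in any basis, up to a factor of four in cost.

**Definition 2.3.** A *measurement algorithm* accesses $x$ only through inner products $\langle w,x\rangle$, at unit work each. It may choose each $w$ randomly and adaptively, and it may use any rule to reject.

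A test of rank $k$ can be evaluated with $k$ measurements, so cascades are measurement algorithms.

### 2.3 A Geometric Measure of Difficulty

Let $U$ be an ordered orthonormal basis. Let $\tau_k(x)$ be the squared distance from $x$ to the span of its first $k$ vectors. For negative $x$, define
$$\kappa_U(x)=\min_{0\le k\le D}\left\{k+L\left(\frac{\tau_k(x)}{s(x)}\right)^2\right\}.$$
Set $\kappa_U(x)=0$ for positive $x$, and let
$$\Phi_\delta(\mu)=\inf_U\ \mathbb E_{x\sim\mu}\,\kappa_U(x).$$

The first term pays for reading $k$ coordinates exactly. The second pays for estimating the remaining energy to within the gap. The choice $k=0$ corresponds to `ADSampling`, and $k=D$ to a full scan. In particular, $\kappa_U(x)\le D$.

## 3 The `SurvivorSampling` Method

The method works in stages $j=0,\dots,J-1$ with parameters
$$m_j=2^j\lceil32L\rceil,\qquad \epsilon_j=4\sqrt{L/m_j},$$
where $J$ is the least $j\ge0$ with $4m_j>D$. Note that $m_j\ge64$ and $\epsilon_j<1$. We write $P_H$ for the orthogonal projection onto a subspace $H$.

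### 3.1 Hypothesis Testing on the Residual

Let $H$ be a subspace of codimension greater than $m_j$. Let $B$ be a uniformly random $m_j$-dimensional subspace of $H^\perp$. The *stage-$j$ test* rejects $x$ if
$$\|P_Hx\|^2+\frac{D-\dim H}{(1+\epsilon_j)\,m_j}\,\|P_Bx\|^2>1. \tag{1}$$
We say that $H$ *settles* $x$ at stage $j$ if $2\epsilon_j\,\mathrm{dist}(x,H)^2<s(x)$.

**Lemma 3.1.** Fix $H$ and $x$. If $x$ is positive, test (1) rejects it with probability at most $\delta^2$. If $H$ settles $x$, the test rejects it with probability at least $1-\delta^2$.

*Proof.* Let $\tau=\mathrm{dist}(x,H)^2$ and $\hat\tau=\frac{D-\dim H}{m_j}\|P_Bx\|^2$. By the concentration bound for random projections [9, Lemma 2.2], each of the events $\hat\tau>(1+\epsilon_j)\tau$ and $\hat\tau<(1-\epsilon_j)\tau$ has probability at most $e^{-m_j\epsilon_j^2/8}=\delta^2$.

Outside the first event, the left side of (1) is at most $\|x\|^2$. Outside the second, it is at least $\|x\|^2-2\epsilon_j\tau$. ∎

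### 3.2 Learning the Rotation from Survivors

Each stage learns only from the inputs that earlier stages have left unsettled. A *survivor* at stage $j$ is a negative input that was not settled by $H_i$ at any stage $i<j$, where the subspaces $H_i$ are built as follows.

> **Algorithm 1: `SurvivorSampling`**
>
> *Index phase.* Start with an empty orthonormal list. For $j=0,\dots,J-1$:
>
> 1. Draw $2Dm_j$ inputs from $\mu$. Keep the first $m_j$ survivors, or all survivors if there are fewer.
> 2. Append $m_j$ vectors by Gram–Schmidt, padding if necessary, so that the span of the list contains the kept inputs. Call this span $H_j$.
> 3. Append an orthonormal basis of a uniformly random $m_j$-dimensional subspace $B_j\subseteq H_j^\perp$.
>
> Complete the list to a basis $U$, and store the objects in this basis.
>
> *Query phase.* Rotate the query once. For each DCO, read the coordinates of $x$ in order. After reading $B_j$, apply test (1) with $(H_j,B_j)$ and stop if it rejects. If all $D$ coordinates are read, answer exactly.

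### 3.3 Summary and Theoretical Analysis

After stage $j$, the list has $4m_j-2m_0<D$ vectors, so every step is well defined. Learning $U$ takes at most $D^2$ samples and $O(D^4)$ arithmetic operations. A DCO takes time linear in the number of coordinates read.

**Failure Probability Analysis.**

**Lemma 3.2.** For every training workload, `SurvivorSampling` is $\delta$-reliable and never errs on a negative input.

*Proof.* Apply Lemma 3.1 conditionally on $H_j$. A union bound over the stages gives failure probability at most $J\delta^2\le\delta$. A negative input is either rejected early or compared exactly. ∎

**Time Complexity Analysis.** For negative $x$, let $j(x)$ be the first stage at which $x$ is settled. Set $j(x)=J$ if there is no such stage.

**Lemma 3.3.** For every training workload and every fixed negative $x$,
$$\mathbb E\,T(x)\le4\,\mathbb E\,m_{j(x)}+1\qquad\text{and}\qquad\kappa_U(x)\le4m_{j(x)} .$$
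Moreover, $\mathbb E\,T(x)=O(\min\{D,\ L(1+\alpha^{-2})\})$.

*Proof.* For $j<J$, the event $j(x)=j$ is determined before $B_j$ is drawn. On this event, Lemma 3.1 gives $T(x)\le4m_j$ except with probability $\delta^2$. The exception contributes at most $\delta^2D\le1$ to the expectation. Also,
$$\kappa_U(x)\le\dim H_j+\frac{L}{4\epsilon_j^2}\le4m_j.$$
If $j(x)=J$, both $T(x)$ and $\kappa_U(x)$ are at most $D<4m_J$.

For the last claim, $\mathrm{dist}(x,H_j)^2/s(x)\le\|x\|^2/s(x)\le1+1/\alpha$. Hence every stage with $m_j>64L(1+1/\alpha)^2$ settles $x$. ∎

Thus, for gaps $\alpha\le1$, the guarantee of `ADSampling` is retained even on queries unrelated to the training workload.

## 4 Optimality among Cascades on Every Workload

### 4.1 The Structure of Reliable Tests

The following lemma is the main step. Its proof is in Appendix A. We fix $A=10^7$.

**Lemma 4.1.** Let $T$ be the cost of a $\delta$-reliable cascade, where $\delta\le D^{-3}$. Let $\nu$ be any distribution on negative inputs, and let $k$ be a real number with $L\le k\le D/A$. Let $H$ be the span of $n\ge Ak$ samples from $\nu$, and let $x\sim\nu$. If the samples, $x$ and the cascade are independent, then
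$$\mathbb P\left\{T(x)\le k\ \text{ and }\ \mathrm{dist}(x,H)^2>A\sqrt{k/L}\;s(x)\right\}\le\frac7{32}.$$

For a single test, this is a Johnson–Lindenstrauss lower bound that applies to each distribution separately.

**Corollary 4.2.** Let $\delta\le D^{-3}$, $L\le k\le D/A$ and $0<\epsilon<1$. Let $\Pi$ be a random matrix with at most $k$ rows such that $\mathbb P\{\|\Pi z\|>\|z\|\}\le\delta$ for every $z$. For every random unit vector $v$ independent of $\Pi$, there is a subspace $H$ of dimension at most $\lceil Ak\rceil$ with
$$\mathbb P\left\{\|\Pi v\|^2>1-\epsilon\ \text{ and }\ \mathrm{dist}(v,H)^2>A\epsilon\sqrt{k/L}\right\}\le\frac14 .$$

*Proof.* Apply Lemma 4.1 to $M_1=\Pi^\top\Pi$ and $x=v/\sqrt{1-\epsilon}$. Then fix $H$ by averaging. ∎

So a sketch can preserve most vectors with far fewer than $L/\epsilon^2$ rows only if most of those vectors are already close to a subspace of comparable dimension.

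### 4.2 The Main Theorem

**Theorem 4.3.** For every workload $\mu$ and every $0<\delta\le D^{-3}$, `SurvivorSampling` trained on $\mu$ satisfies
$$\mathrm{cost}(\texttt{SurvivorSampling},\mu)=O\big(L+\mathrm{OPT}_\delta(\mu)\big),$$
where the expectation includes the training. Moreover,
$$L+\mathrm{OPT}_\delta(\mu)=\Theta\big(L+\Phi_\delta(\mu)\big).$$
All constants are absolute.

*Proof.* Fix a $\delta$-reliable cascade $\mathcal C$ with cost function $T$, and put $u(k)=\mathbb P\{s(x)>0,\ T(x)>k\}$. Let $R_j$ be the $\mu$-measure of the survivors at stage $j$. Set $k_j=m_j/(65A^2)$, and let $j_0$ be the least $j$ with $k_j\ge L$. Then $m_{j_0}=O(L)$.

*One stage.* We claim that, for $j_0\le j<J$,
$$\mathbb E R_{j+1}\le u(k_j)+\tfrac14\mathbb E R_j+\tfrac1D. \tag{2}$$
Condition on the earlier stages. If $R_j<1/D$, then $R_{j+1}<1/D$. Otherwise, let $\nu$ be $\mu$ conditioned on the survivors.

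Extend the draws of step 1 to an infinite sequence. Its first $m_j$ survivors are independent samples from $\nu$. By Chebyshev's inequality, they all occur among the first $2Dm_j$ draws except with probability $2/m_j\le1/32$. When they do, $H_j$ contains their span.

We have $L\le k_j\le D/A$ and $m_j\ge Ak_j$, so Lemma 4.1 applies. Also,
$$A\sqrt{k_j/L}=\sqrt{m_j/(65L)}<1/(2\epsilon_j).$$
Hence a fresh $x\sim\nu$ remains unsettled with probability at most $\mathbb P_\nu\{T>k_j\}+8/32$. Multiplying by $R_j$ and taking expectations proves (2).

*Summing the stages.* Let $S=\sum_{j=j_0}^Jm_j\,\mathbb ER_j$, with $S=0$ if $J<j_0$. The $k_j$ double, so $\sum_jk_ju(k_j)\le2\,\mathrm{cost}(\mathcal C,\mu)$. Multiplying (2) by $m_{j+1}=2m_j$ and summing gives
$$S\le m_{j_0}+260A^2\,\mathrm{cost}(\mathcal C,\mu)+S/2+1 .$$
Therefore
$$\mathbb E\big[m_{j(x)}\mathbf 1\{s(x)>0\}\big]\le m_{j_0}+S=O\big(L+\mathrm{cost}(\mathcal C,\mu)\big).$$
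Lemma 3.3 now gives the cost bound. It also gives $\Phi_\delta(\mu)=O(L+\mathrm{OPT}_\delta(\mu))$.

*The converse.* Given a basis $U$, form a cascade from the tests (1) for $j<J$, with $H$ spanned by the first $m_j$ vectors of $U$. It is $\delta$-reliable, and its total rank through stage $j$ is at most $4m_j$.

Every stage with $m_j>64\kappa_U(x)$ settles a negative $x$. If there is no such stage, then $D<4m_J=O(L+\kappa_U(x))$. By Lemma 3.1, the expected cost on $x$ is $O(L+\kappa_U(x))$ in both cases. Hence $\mathrm{OPT}_\delta(\mu)=O(L+\Phi_\delta(\mu))$. ∎

**`SurvivorSampling` v.s. PCA.** The basis in $\Phi_\delta$ cannot be replaced by the PCA basis. Let $D\ge4$, and consider the following workload with independent random signs.

- With probability $1-1/D$, let $x=\pm ae_1\pm D^{-1}e_2$, where $a>0$ is chosen so that $s(x)=D^{-3}$.
- With probability $1/D$, let $x=\pm2e_i$, with $i$ uniform in $\{3,\dots,D\}$.

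PCA puts $e_2$ last, which gives $\kappa_U(x)=D$ on the first part. The bound for `ADSampling` is also $D$ there. The standard basis gives $\Phi_\delta(\mu)\le3$, so `SurvivorSampling` costs $O(L)$.

### 4.3 Use as a Plug-in Component

Consider an AKNN algorithm whose index is independent of $U$ and which issues at most $N$ DCOs per query. Run it with exact DCOs on a random query, and let $\bar N$ be the mean number of DCOs. Define $\mu(E)$ as the mean number of DCO inputs in $E$, divided by $\bar N$. An infinite threshold is represented by $x=0$.

**Corollary 4.4.** Let $\delta=\min\{D^{-3},\delta'/N\}$, and use `SurvivorSampling`, trained on $\mu$, for the DCOs. For every fixed query, the output is unchanged with probability at least $1-\delta'$. The negative DCOs of the exact run cost $O(\bar N(L+\mathrm{OPT}_\delta(\mu)))$ coordinates in expectation. Every $\delta$-reliable cascade pays at least $\bar N\cdot\mathrm{OPT}_\delta(\mu)$ on the same DCOs.

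*Proof.* The inputs of the exact run are independent of $U$. If none is answered wrongly, the two runs coincide. Apply a union bound for correctness, and linearity of expectation for the costs. ∎

## 5 Optimality among Measurement Algorithms on Gaussian Workloads

We call a workload *Gaussian* if
$$x=\beta_1v+\beta_2\Sigma^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I_D).$$
Here $v$ is a fixed vector, $\Sigma$ is a fixed positive semidefinite matrix, and the scalars $(\beta_1,\beta_2)$ have any joint distribution independent of $\xi$. This includes any Gaussian difference $o-q$ with an independent random threshold.

Let $U$ be obtained by Gram–Schmidt from $v$ followed by the eigenvectors of $\Sigma$ in decreasing order of eigenvalue. The next lemma refers to this basis and is proved in Appendix B.

**Lemma 5.1.** Let $\delta\le D^{-3}$, and let $k$ be an integer with $16L\le k\le D/4$. On a Gaussian workload, every $\delta$-reliable measurement algorithm satisfies
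$$\mathbb P\left\{T(x)\le k\ \text{ and }\ s(x)\le\tfrac1{16}\sqrt{L/k}\;\tau_{3k+1}(x)\right\}\le\frac{2(L+2)}D .$$

**Theorem 5.2.** Let $\mu$ be a Gaussian workload and $0<\delta\le D^{-3}$. For every $\delta$-reliable measurement algorithm $\mathcal A$, both $\Phi_\delta(\mu)$ and $\mathrm{cost}(\texttt{SurvivorSampling},\mu)$ are $O(L+\mathrm{cost}(\mathcal A,\mu))$.

*Proof.* If $s(x)$ exceeds the bound in Lemma 5.1, then $\kappa_U(x)\le3k+1+256k\le260k$. Hence, for $16L\le k\le D/4$,
$$\mathbb P\{\kappa_U(x)>260k\}\le\mathbb P\{s(x)>0,\ T(x)>k\}+2(L+2)/D .$$
The left side is at most $1$ for $k<16L$, and it is zero for $k>D/4$. Summing over the integers $k\ge0$ bounds $\Phi_\delta(\mu)$. Theorem 4.3 then bounds the cost. ∎

Theorem 4.3 restricts the competitor, and Theorem 5.2 restricts the workload. The two restrictions cannot both be removed.

**Proposition 5.3.** Let $D$ be large and $\delta=D^{-3}$. Consider any learner that takes a fixed finite number of samples and always yields a $\delta$-reliable measurement algorithm. There is a workload on which the learner has cost $\Omega(D)$, while some $\delta$-reliable measurement algorithm has cost at most $1$.

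*Proof.* A finitely supported workload can be memorized. Measure $\langle g,x\rangle$ for a standard Gaussian $g$, and reject if the value equals $\langle g,x'\rangle$ for some negative $x'$ in the support. This rejects a fixed positive input with probability zero.

Now let $\mu_0=\mathcal N(0,I/D)$. In any basis, with probability $\Omega(1)$ we have both $0<s(x)\le D^{-1/2}$ and $\tau_{\lfloor D/2\rfloor}(x)\ge1/4$. So $\Phi_\delta(\mu_0)=\Omega(D)$. By Theorem 5.2, the learner has cost $\Omega(D)$ on $\mu_0$.

Suppose the learner takes $n_0$ samples. Let $\mu$ be uniform on $D(n_0+1)^2$ independent draws from $\mu_0$. Averaged over $\mu$, the training samples and the test input are within total variation distance $1/D$ of independent draws from $\mu_0$. The expected cost therefore changes by at most $1$, and some such $\mu$ has the required property. ∎

## 6 Related Work

**DCO Methods.** The DCO, the reliability requirement and the use of incremental tests after a random rotation are due to Gao and Long [12]. DADE [10] and DDC [21] use PCA with distributional assumptions or trained classifiers. Panorama [20] combines PCA with stored tail norms for exact pruning, and its cost analysis assumes spectral decay. To our knowledge, no earlier DCO method is proved competitive with arbitrary randomized sketches on each workload.

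**Dimension Reduction.** Treating a subspace exactly and sketching its complement is an established idea. The closest instance is ADAGIO [4], which combines PCA with a random projection of the residual. Hutch++ [19] uses a similar split for trace estimation. Our contribution is the matching lower bound for every distribution, together with a choice of subspaces that attains it.

Earlier Johnson–Lindenstrauss lower bounds [1, 14, 15, 16] and the recent sharp dimension bound [13] concern worst-case inputs. Appendix B builds on the standard comparison of two Gaussians with nearby variances.

**Sampling and Covering.** Choosing a subspace from sampled vectors follows work on adaptive sampling [11] and on low-rank approximation with outliers [3]. Leave-one-out arguments for uniform samples appear in [7, 8], and repeated sampling of uncovered points appears in [7, 18]. Recurrence (2) follows the doubling analysis of generalized min-sum set cover [2]. Matrices whose small principal submatrices are positive semidefinite are studied in [5].

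## 7 Conclusion and Discussion

For $\delta\le D^{-3}$, one learned rotation matches every reliable cascade on every workload, up to a constant factor and an additive $O(\log(1/\delta))$. Within this class and this accuracy, the benefit of knowing the workload is described by the residuals along a single ordered basis.

The results have the following limits.

1. The lower bounds concern methods that access only $(o-q)/r$. They do not cover stored norms, quantized codes or other uses of the query.
2. A cascade pays for each test. Against a prefix method with $b$ tests per doubling that pays only for distinct coordinates, Theorem 4.3 gives a ratio of $O(b)$. Theorem 5.2 has no such loss.
3. As in [12], inputs must be independent of the rotation, and rotating a query takes $O(D^2)$ time outside the DCO cost.
4. We claim no optimality for $\delta>D^{-3}$, and we have not evaluated the method experimentally.

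## Appendix A: Proof of Lemma 4.1

Fix a symmetric matrix $M$ and vectors $y_i$ satisfying
$$y_i^\top(I-M)y_i\le1. \tag{3}$$
Call a tuple of these vectors *bad* if the matrix $Q=[\,y_i^\top(I-M)y_j\,]_{i,j}$ has an eigenvalue below $-1$.

We first show that a bad tuple produces false rejections. We then show that the absence of bad tuples forces small residuals.

**Lemma A.1.** If $(y_1,\dots,y_{2t})$ is bad and $z=\sum_ig_iy_i$ with independent standard Gaussians $g_i$, then
$$\mathbb P\{z^\top Mz>\|z\|^2\}\ge e^{-9t}.$$

*Proof.* The event is $g^\top Qg<0$. Let $-\lambda<-1$ be the least eigenvalue of $Q$. By (3), $\mathrm{tr}\,Q\le2t$, so the positive eigenvalues sum to at most $2t+2t\lambda\le4t\lambda$. By Markov's inequality, their contribution to $g^\top Qg$ is at most $8t\lambda$ with probability at least $1/2$.

Independently, the component of $g$ along a least eigenvector has square greater than $8t$ with probability at least
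$$\sqrt{2/\pi}\,e^{-(\sqrt{8t}+1)^2/2}\ge0.79\,e^{-8t}.$$
When both events occur, $g^\top Qg<0$. Their joint probability is at least $e^{-9t}$. ∎

**Lemma A.2.** Let $y_1,\dots,y_h$ satisfy (3), and split them into $b\ge2$ blocks of size $t$. Suppose that no union of two blocks is bad. Then, for every $\lambda>0$, the number of indices $i$ with $\mathrm{dist}(y_i,\mathrm{span}\{y_j:j\ne i\})^2>\lambda$ is at most
$$2\,\mathrm{rank}(M)+12h\sqrt b/\lambda .$$

*Proof.* Let $Q$ be the matrix of all $h$ vectors, and let $E=Q+I_h$, with blocks $E_{ac}$. Every two-block principal submatrix of $E$ is positive semidefinite. Hence
$$E_{ac}=E_{aa}^{1/2}C_{ac}E_{cc}^{1/2}$$
for matrices $C_{ac}$ of operator norm at most $1$ [6, Proposition 1.3.2], with $C_{aa}=I$.

Block row $a$ is therefore the product of $E_{aa}^{1/2}$ and a matrix of squared Frobenius norm at most $\mathrm{tr}\,E$. The diagonal entries of $E$ are at most $2$. So this block row has nuclear norm at most $\sqrt{\mathrm{tr}\,E_{aa}}\sqrt{\mathrm{tr}\,E}\le\sqrt{2t}\sqrt{2h}$. Summing over the $b$ block rows gives
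$$\|Q\|_*\le2h\sqrt b+h\le3h\sqrt b .$$

The Gram matrix $G=[\langle y_i,y_j\rangle]$ differs from $Q$ by a matrix of rank at most $\mathrm{rank}(M)$. By Weyl's inequality for singular values, at most $\mathrm{rank}(M)+2\|Q\|_*/\lambda$ eigenvalues of $G$ exceed $\lambda/2$.

Let $F$ be the set of indices being counted, and assume it is nonempty. The principal submatrix $G_F$ is invertible. The $i$th diagonal entry of $G_F^{-1}$ is the reciprocal of the squared distance from $y_i$ to the span of the other vectors of $F$. Thus $\mathrm{tr}\,G_F^{-1}<|F|/\lambda$, and at least $|F|/2$ eigenvalues of $G_F$ exceed $\lambda/2$. By interlacing, the same holds for $G$. Comparing the two counts proves the lemma. ∎

**Proof of Lemma 4.1.** Put $\eta=1/32$ and $K=2e^9/\eta^2$. The constant $A=10^7$ satisfies
$$A\ge4/\eta^2,\qquad A^2\ge2K/\eta^4,\qquad A\ge\frac{12}\eta\sqrt{6(1+\ln K)/\eta}. \tag{4}$$
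For a negative input $x$, write $y(x)=x/\sqrt{s(x)}$.

*Step 1: Fixing the cascade.* For an integer $t\ge1$, draw $x_1,\dots,x_{2t}$ independently from $\nu$. Put $z=\sum_ig_iy(x_i)$ with independent standard Gaussians $g_i$. For a realization of the cascade, let $f_t$ be the probability over $z$ that $z^\top M_az>\|z\|^2$ for some $a$.

This event implies that $z\ne0$ and that the positive input $z/\|z\|$ is rejected. The law of $z$ does not depend on the realization, so reliability gives $\mathbb Ef_t\le\delta$. Apply Markov's inequality to $\sum_t2^{-t}f_t$. Except with probability $\eta$,
$$f_t\le2^t\delta/\eta\quad\text{for all }t\ge1. \tag{5}$$
Fix a realization satisfying (5).

*Step 2: Discarding light tests.* Consider the initial tests whose ranks $r_a$ sum to at most $k$. Let $S_a$ be the set of negative inputs first rejected by $M_a$. Since $k<D$, these sets partition the negative inputs with $T\le k$.

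The sets with $\nu(S_a)<\eta r_a/k$ have total measure at most $\eta$. Fix any other set $S_a$. Put $\rho=k/r_a\ge1$ and $p=\nu(S_a)\ge\eta/\rho$. For $x\in S_a$ we have $x^\top M_ax>1$, so $y(x)$ satisfies (3) with $M=M_a$.

*Step 3: Choosing the blocks.* Set
$$t=\min\left\{r_a,\ 1+\left\lfloor\frac L{3\ln(K\rho^2)}\right\rfloor\right\},\qquad b=\left\lceil\frac{r_a}{\eta t}\right\rceil,\qquad h=bt .$$
Then $2\le b\le2r_a/(\eta t)$ and $r_a/\eta\le h\le2r_a/\eta$. Since $k\ge L$ and $\ln(K\rho^2)/\rho\le1+\ln K$,
$$b\le\frac2\eta\max\left\{1,\ \frac{3k}L\cdot\frac{\ln(K\rho^2)}\rho\right\}\le\frac{6(1+\ln K)}\eta\cdot\frac kL. \tag{6}$$

*Step 4: Bad tuples are rare.* Let $\pi$ be the probability that $2t$ independent samples from $\nu(\cdot\mid S_a)$ give a bad tuple of vectors $y(x_i)$. Lemma A.1 gives $f_t\ge p^{2t}\pi e^{-9t}$. The choice of $t$ gives $(K\rho^2)^{t-1}\le\delta^{-1/3}$. By (5),
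$$\pi\le\frac\delta\eta(K\rho^2)^t\le\frac{K\rho^2\delta^{2/3}}\eta .$$
Now take $h$ independent samples from $\nu(\cdot\mid S_a)$, split into $b$ blocks. The probability that some pair of blocks is bad is at most
$$\frac{b^2}2\,\pi\le\frac{2K}{\eta^3}k^2\delta^{2/3}\le\frac{2K}{\eta^3A^2}\le\eta .$$
Here we used $\delta^{2/3}\le D^{-2}$, $k\le D/A$ and (4).

*Step 5: Leaving one sample out.* Let $\lambda=A\sqrt{k/L}$. If no pair of blocks is bad, the fraction of indices counted in Lemma A.2 is at most
$$2r_a/h+12\sqrt b/\lambda\le3\eta,$$
by (4) and (6). The expected fraction is therefore at most $4\eta$.

The $h$ samples are exchangeable. So, with probability at least $1-4\eta$, a sample $x$ from $\nu(\cdot\mid S_a)$ has squared distance at most $\lambda s(x)$ from the span of $h-1$ further samples from that distribution.

*Step 6: Collecting the bounds.* Among the $n$ samples defining $H$, the number in $S_a$ is binomial with mean
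$$np\ge A\eta r_a\ge4r_a/\eta\ge2h.$$
By Chebyshev's inequality, this number is at least $h$ except with probability $4/(np)\le\eta$. Conditionally on which samples lie in $S_a$, those samples are independent with law $\nu(\cdot\mid S_a)$. Hence
$$\mathbb P\{\mathrm{dist}(x,H)^2>\lambda s(x)\mid x\in S_a\}\le5\eta .$$
Average over the sets $S_a$, and add the two losses of $\eta$ from Steps 1 and 2. The total is at most $7\eta$. ∎

## Appendix B: Proof of Lemma 5.1

Condition on $(\beta_1,\beta_2)$ and absorb them into $v$ and $\Sigma$, keeping the basis $U$. Then $x=v+\Sigma^{1/2}\xi$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with $\lambda_i=0$ for $i>D$. Put
$$\ell=\lceil L\rceil\le k,\qquad\gamma=\tfrac14\sqrt{L/k}\le\tfrac1{16},\qquad\theta=\sqrt{1-\gamma}.$$
We must bound the probability of the event
$$\mathcal E=\{T(x)\le k\ \text{ and }\ s(x)\le\gamma\,\tau_{3k+1}(x)/4\}.$$

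*Step 1: Normalizing the measurements.* Fix the coins of the algorithm. A measurement of $x$ amounts to a linear measurement of $\xi$. After orthonormalizing and padding, we may assume that the first $k$ outcomes are $\langle w_i,\xi\rangle$. Here the $w_i$ are orthonormal, and each is a function of the earlier outcomes. These outcomes determine whether $T(x)\le k$.

Let $\xi_n$ be the projection of $\xi$ onto $\mathrm{span}(w_1,\dots,w_n)$, and let $x_n=v+\Sigma^{1/2}\xi_n$. By rotation invariance and induction, the outcomes are independent standard Gaussians. Given the first $n$ outcomes, $\xi-\xi_n$ is a standard Gaussian on the orthogonal complement of this span.

*Step 2: Making a cross term nonnegative.* For the analysis, add $\ell$ measurements. For $n=k,\dots,k+\ell-1$, choose the next orthonormal vector $w_{n+1}$ so that $\Sigma^{1/2}x_n\in\mathrm{span}(w_1,\dots,w_{n+1})$. The quantity
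$$c_n=\langle x_n,x-x_n\rangle=\langle\Sigma^{1/2}x_n,\ \xi-\xi_n\rangle$$
is determined by the first $n+1$ outcomes. Given the first $n$, its law is symmetric about zero. So all $\ell$ of the $c_n$ are negative with probability at most $2^{-\ell}\le1/D$.

*Step 3: Bounding the unmeasured energy.* Let
$$\omega_i=\min\{\lambda_{2k+i},\lambda_{3k}\},\qquad\Lambda=\sum_{i\ge1}\omega_i,\qquad Z=\sum_{i\ge1}\omega_ig_i^2,$$
where the $g_i$ are independent standard Gaussians. Then $\|\omega\|_\infty\le\Lambda/k$ and $\|\omega\|_2\le\Lambda/\sqrt k$.

By [17, Lemma 1], each of the events
$$Z<\Lambda-2\|\omega\|_2\sqrt u,\qquad Z>\Lambda+2\|\omega\|_2\sqrt u+2\|\omega\|_\infty u$$
has probability at most $e^{-u}$. Taking $u=k/16\ge L$ gives $\mathbb P\{Z<\Lambda/2\}\le\delta$ and $\mathbb P\{Z>2\Lambda\}\le\delta$.

For $n\le2k$, eigenvalue interlacing shows that $\|x-x_n\|^2$, conditioned on the first $n$ outcomes, stochastically dominates $Z$. The span of the first $3k+1$ vectors of $U$ contains $v$ and the top $3k$ eigenvectors. So $Z$ stochastically dominates $\tau_{3k+1}(x)$. Except with probability $(\ell+1)\delta$, we therefore have
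$$\|x-x_n\|^2\ge\Lambda/2\ge\tau_{3k+1}(x)/4\qquad\text{for all }k\le n<k+\ell .$$

*Step 4: Constructing a rejected positive input.* For each such $n$, let
$$\xi^{(n)}=\xi_n+\theta(\xi-\xi_n),\qquad x^{(n)}=v+\Sigma^{1/2}\xi^{(n)}.$$
The vector $\xi^{(n)}$ gives the same first $n$ outcomes as $\xi$, and
$$\|x^{(n)}\|^2=\|x\|^2-2(1-\theta)c_n-\gamma\|x-x_n\|^2 .$$
Suppose that $\mathcal E$ occurs and that the exceptions of Steps 2 and 3 do not. For an $n$ with $c_n\ge0$, the input $x^{(n)}$ is then positive and rejected.

*Step 5: Changing the measure.* Fix $n$. The input $v+\theta\Sigma^{1/2}\xi$ is independent of the coins. So it is both positive and rejected with probability at most $\delta$.

Given the coins and their own first $n$ outcomes, $\xi^{(n)}$ and $\theta\xi$ have the same conditional law. Their outcomes have laws $\mathcal N(0,I_n)$ and $\mathcal N(0,\theta^2I_n)$, respectively. Under the second law, the likelihood ratio has second moment
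$$\left(\frac{\theta^2}{\sqrt{2\theta^2-1}}\right)^n=\left(1+\frac{\gamma^2}{1-2\gamma}\right)^{n/2}\le e^{n\gamma^2}\le e^{L/8}.$$
Apply the Cauchy–Schwarz inequality jointly over the coins and the input. It shows that $x^{(n)}$ is positive and rejected with probability at most
$$\sqrt{\delta e^{L/8}}=\delta^{7/16}\le1/D.$$
Summing over the $\ell$ values of $n$ and adding the exceptions gives
$$\mathbb P(\mathcal E)\le\frac1D+(\ell+1)\delta+\frac\ell D\le\frac{2(L+2)}D .\qquad∎$$
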